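# Sparse Binary Sensing Matrices at the Gaussian Threshold for Every Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a sparse sensing matrix, with no dense transform in front of it, can match a Gaussian matrix for an arbitrary dictionary. Whenever $M=N^{1-o(1)}$, we construct a random $M\times N$ zero-one matrix with $N^{o(1)}$ ones in each row and column that does so. After one linear map at the decoder, it satisfies Gordon's upper and lower bounds on any fixed set, with the Gaussian leading constants. It therefore gives convex recovery at the Gaussian phase transition, and the decoded measurements have the restricted isometry property with the optimal number of rows. The sparse representation error is not amplified, and measurement noise is amplified by at most $N^{o(1)}$. For polynomially large sparsity levels, we prove that the condition $M=N^{1-o(1)}$ is necessary for these guarantees.

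**Keywords:** compressive sensing, sparse sensing matrix, binary sensing matrix, Gaussian width, matrix rigidity.

## 1. Introduction

In compressive sensing (CS), a signal $x\in\mathbb R^N$ is recovered from $M<N$ measurements $y=\Phi x$. The signal is modeled as
$$x=\Psi s+e,$$
where $\Psi\in\mathbb R^{N\times L}$ is a dictionary, $s$ is $K$-sparse, and $e$ is the sparse representation error (SRE).

The benchmark for $\Phi$ is a Gaussian matrix. It has the restricted isometry property (RIP) relative to any fixed dictionary, and the number of measurements it needs for convex recovery is known to leading order [2, 3, 4]. However, each of its measurements involves every sample. Data streams and low-power sensors call for sparse matrices, preferably binary ones [5, 6].

Hong, Li, Zhu and Li [1] proposed to *design* a sparse matrix so that it performs like a dense one. Their matrices have the form $\widetilde\Phi A$, where $\widetilde\Phi$ has sparse rows and $A$ is a base transform. Their evidence for recovery is numerical, and their best results use a dense base. They leave open how to obtain one-bit designs and how to certify properties such as the RIP.

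Existing theory suggests that the dense base cannot be dropped. RIP matrices with optimally few rows must have dense columns [8], and the kernels of standard random sparse matrices contain nearly sparse vectors [14]. We show that the base can nevertheless be dropped, by moving all dense computation to the decoder. The contributions are the following.

- We construct a binary matrix with $N^{o(1)}$ ones per row and column that has the Gaussian guarantees for every fixed dictionary and convex regularizer, provided $M=N^{1-o(1)}$. Only a factor $1+o(1)$ is lost in the number of measurements.
- We show that the measurements of any design $\widetilde\Phi A$ with a Walsh–Hadamard base can be computed exactly from slightly more measurements taken with no base.
- We prove that the range $M=N^{1-o(1)}$ is necessary for a stable decoder of this kind, and that a bounded number of ones per row cannot suffice.

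Section 2 reviews the benchmark and earlier sparse matrices. Section 3 states the main theorem, Section 4 gives the construction, and Section 5 gives the lower bounds. Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and spectral norms. The *weight* $\operatorname{wt}(Z)$ of a matrix is the largest $\ell_1$ norm of one of its rows or columns. It is submultiplicative, and $\|Z\|\le\operatorname{wt}(Z)$.

### 2.1. The Gaussian Benchmark

The Gaussian width of a nonempty set $T\subset S^{N-1}$ is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is standard Gaussian. Let $G$ have independent $\mathcal N(0,1/M)$ entries. Gordon's theorem [2] says that, with high probability when $\varepsilon^2M$ is large,
$$\big|\,\|Gx\|-1\big|\le \frac{w(T)}{\sqrt M}+\varepsilon\qquad\text{for all }x\in T. \tag{1}$$

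If $T$ is the set of unit vectors in a convex cone, the kernel of $G$ begins to avoid $T$ at $M=(1+o(1))w(T)^2$ [4]. No design that is independent of the cone has a lower threshold, because a random rotation of the cone makes any kernel behave like a uniformly random one.

### 2.2. Sparse Sensing Matrices

Expander matrices give $\ell_1$ error guarantees for signals that are sparse in the standard basis [7]. Bourgain, Dirksen and Nelson [9] treat general sets, with a sparsity that depends on the position of the set relative to the coordinates. Oymak and Tropp [10] obtain the Gaussian threshold for independent entries of which a constant fraction are nonzero. For a single subspace, much sparser matrices suffice; see [11].

Two obstructions are known. Nelson and Nguyen [8] showed that an RIP matrix with $M=O(K\log(N/K))$ and $K\le N/\operatorname{polylog}N$ has a column with $\Omega(M)$ nonzero entries.

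The second obstruction concerns the kernel. Its *distortion* is the least $\Delta$ such that
$$\sqrt N\,\|x\|\le\Delta\|x\|_1\qquad\text{for all }x\in\ker\Phi. \tag{2}$$
At a fixed ratio $M/N$, Gaussian kernels have bounded distortion. The constructions in [12, 13] give distortion $e^{O(1/\gamma)}$ with $N^\gamma$ nonzero entries per row. Guruswami, Manohar and Mosheiff [14] proved that random signed biregular matrices with $\kappa$ nonzero entries per row have distortion at least $N^{\Omega(1/\log\kappa)}$, up to a constant factor. This is unbounded when $\kappa=N^{o(1)}$. Such matrices therefore fail (1), whatever linear map is applied to their output.

With a dense fast transform in front, sparse matrices do give RIP guarantees [15]. Each measurement then again involves the whole signal.

## 3. Sparse Binary Sensing Matrix

We seek a sparse binary $\Phi$ and a matrix $B$ such that $B\Phi$ satisfies (1). The sensor applies only $\Phi$.

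**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $N\ge3$, $1\le M\le N$ and $0<\varepsilon<1/2$. Put*
$$\lambda=\log\frac{N\log N}{\varepsilon M},\qquad 
\kappa=\exp\Big(C_0\sqrt{\lambda\log N}\,\log\frac{\log N}{\lambda}\Big),$$
*and assume $\lambda\le c_0\log N$. There is a random pair $\Phi\in\{0,1\}^{M\times N}$, $B\in\mathbb R^{M\times M}$ such that:*

*(P1) every row and every column of $\Phi$ has at most $\kappa$ ones, and $\|B\|\le\kappa$;*

*(P2) for each fixed nonempty $T\subset S^{N-1}$, with probability at least $1-1/N$,*
$$\big|\,\|B\Phi x\|-1\big|\le\frac{w(T)}{\sqrt M}+\varepsilon\qquad\text{for all }x\in T .$$

The proof is in Appendix E. If $N/M$ and $1/\varepsilon$ are $N^{o(1)}$, then $\kappa=N^{o(1)}$. If both are at most polylogarithmic in $N$, then
$$\kappa=\exp\big(O(\sqrt{\log N}\,(\log\log N)^{3/2})\big).$$
The distribution of $(\Phi,B)$ does not depend on $T$, so the same construction serves every dictionary.

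**Corollary 1.** *For the pair in Theorem 1, each of the following holds with probability at least $1-2/N$.*

*(i) (RIP.) Fix $\Psi\in\mathbb R^{N\times L}$ and $1\le K\le L$. If $M\ge9\varepsilon^{-2}K\log(eL/K)$, then for all $K$-sparse $s$,*
$$(1-2\varepsilon)\|\Psi s\|\le\|B\Phi\Psi s\|\le(1+2\varepsilon)\|\Psi s\|.$$

*(ii) (Recovery at the Gaussian threshold.) Fix a convex function $\varphi$, a point $x_0$ in its domain, and an SRE $e$. Let $T$ be the set of unit vectors in the descent cone of $\varphi$ at $x_0$, and suppose*
$$\gamma:=1-w(T)/\sqrt M-\varepsilon>0.$$
*Let $y=\Phi(x_0+e)+\nu$ and $\zeta\ge(1+\varepsilon)\|e\|+\kappa\|\nu\|$. Every minimizer $\widehat x$ of $\varphi(z)$ subject to $\|B(\Phi z-y)\|\le\zeta$ satisfies*
$$\|\widehat x-x_0\|\le2\zeta/\gamma .$$
*If $e=0$ and $\nu=0$, then $x_0$ is the unique minimizer of $\varphi(z)$ subject to $\Phi z=y$.*

*(iii) (Kernel.) Every $x\in\ker\Phi$ satisfies $\|x\|\le C\sqrt{\log(eN/M)/M}\;\|x\|_1$.*

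Basis pursuit in a dictionary is the case $\varphi(z)=\min\{\|s\|_1:\Psi s=z\}$. Noiseless recovery does not use $B$ at all.

The SRE enters (ii) as it does for a Gaussian matrix. Only errors made after sensing are multiplied by $\kappa$. When $\kappa=N^{o(1)}$, quantization therefore requires $o(\log N)$ additional bits per measurement.

Part (i) shows that the lower bound of [8] does not survive linear processing of the measurements. Part (iii) separates these designs from the random sparse matrices of [14].

## 4. Proposed Construction of the Sensing Matrix

### 4.1. Building Blocks

Let $P$ be the $4\times4$ matrix with all entries $1/4$. For $n=4^k$, put
$$H=(I-2P)^{\otimes k}.$$
This symmetric orthogonal matrix has entries $\pm n^{-1/2}$. Up to signs and permutations, it is the Walsh–Hadamard matrix.

**Lemma 1 (Removing the base).** *Let $0<\eta<1$ and $r=\lceil\sqrt{2k\log(4k/\eta)}\rceil$. Assume $r\le k/10$, and put $\omega=(2ek/r)^{8r}$. Then*
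$$H=S+RW,$$
*where $256^rS$ and $W$ are integer matrices of weight at most $\omega$, the matrix $W$ has at most $\eta n$ rows, and $\|R\|\le\omega$.*

Alman and Williams [16] discovered that $H$ is the sum of a sparse matrix and a low-rank matrix. We borrow their idea of interpolating on a window of typical values; see also [17]. For sensing, the low-rank part must also be computable from few *sparse* measurements. This is the role of $W$. Factorizations of this kind are related to rigidity in [18].

For any structured design with base $H$, Lemma 1 gives
$$\widetilde\Phi H=\begin{bmatrix}I&\widetilde\Phi R\end{bmatrix}\begin{bmatrix}\widetilde\Phi S\\ W\end{bmatrix}.$$
The base can thus be moved to the decoder at the cost of $\eta n$ measurements and a factor $\omega$ in row sparsity.

Next we spread every vector almost evenly over $J$ blocks. The method, an uncertainty principle followed by an extractor, follows Indyk [19].

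**Lemma 2 (Spreading).** *Let $0<\rho<1/2$, and let $J$ divide $n$. There are integers $q\le t\le(\rho^{-1}\log n)^C$, diagonal sign matrices $D_1,\dots,D_q$, and a matrix $Q\in\mathbb R^{tn\times n}$ with $Q^\top Q=I$ such that:*

*(a) the rows of $\sqrt t\,Q$ are the rows of $HD_1,\dots,HD_q$, each repeated $t/q$ times;*

*(b) $Q$ consists of $J$ row blocks $Q_1,\dots,Q_J$, each with $b=tn/J$ rows, and*
$$\sum_{j=1}^J\big(\|Q_jx\|-J^{-1/2}\big)^2\le\rho^2\qquad\text{for all }x\in S^{n-1}. \tag{3}$$

The last building block converts integer measurements to binary ones.

**Lemma 3 (Binarization).** *Let $u\ge2$ be an integer with $N\ge324u^{12}$. Let $Z$ be an integer $m\times N$ matrix with $m\le N$ and $\operatorname{wt}(Z)\le u$. Then $Z=B_2\Phi$, where $\Phi$ is a zero-one matrix with at most $m+3N/u$ rows, and both $\Phi$ and $B_2$ have weight at most $Cu^7$.*

These lemmas are proved in Appendices A, B and C.

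### 4.2. The Design and Its Analysis

Let $\delta$ be a sufficiently small absolute multiple of $\varepsilon$. Choose $n=4^k$ with $N\le n<4N$, and regard $\mathbb R^N$ as a coordinate subspace of $\mathbb R^n$.

> **Algorithm 1: Sparse binary sensing matrix**
>
> 1. Put $\rho=\delta\sqrt{M/(n\log n)}$. Let $J$ be the largest power of two not exceeding $\delta^2M/\log n$. Fix $Q$ from Lemma 2.
> 2. Apply Lemma 1 with $\eta=\delta M/(qn)$. Form $\widetilde Q$ by replacing $H$ with $S$ in $Q$. Form $V$ by stacking $WD_1,\dots,WD_q$.
> 3. Draw a block diagonal matrix $\Gamma$ with $J$ independent standard Gaussian $b\times b$ blocks. Form $\widehat\Gamma$ by clipping its entries to $[-b,b]$ and rounding them to the nearest multiple of $1/b$.
> 4. Stack the first $M_1=\lfloor(1-2\delta)M\rfloor$ rows of $256^{2r}tb\,\widetilde Q^\top\widehat\Gamma\widetilde Q$ on top of $V$. Keep the first $N$ columns and call this integer matrix $Z$.
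> 5. Convert $Z$ to $\Phi$ by Lemma 3, and add zero rows to reach $M$ rows.

The matrix $Q^\top\Gamma Q$ has far fewer random parameters than a dense Gaussian matrix. The next lemma, proved in Appendix D, shows that spreading on both sides still gives the Gaussian constants.

**Lemma 4 (Gaussian comparison).** *Let $Q$ be as in Lemma 2 and $\Gamma$ as in step 3. Fix $\Theta\in\mathbb R^{n\times m}$ with orthonormal columns and a nonempty $T\subset S^{n-1}$. With probability at least $1-2n^{-2}$, every $x\in T$ satisfies*
$$\Big|\sqrt J\,\|\Theta^\top Q^\top\Gamma Qx\|-\sqrt m\Big|\le w(T)+C\sqrt{\log n}\,\big(\rho\sqrt n+\sqrt J\big).$$

Replacing $Q$ by $\widetilde Q$ causes an error on each side of $\Gamma$. The decoder corrects the right-hand error using the measurements $Vx$. It removes the left-hand error by discarding a subspace of dimension at most $\delta M$.

## 5. Limits of Sparse Sensing

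**Theorem 2.** *Let $\Phi\in\mathbb R^{M\times N}$.*

*(a) Suppose that $\Phi$ has entries in $[-1,1]$, at most $dN$ of them nonzero. If $\frac12\|x\|\le\|B\Phi x\|\le2\|x\|$ for all $K$-sparse $x$, then*
$$d\,\|B\|\ge\tfrac1{16}\min\big\{\sqrt{N/M},\sqrt K\big\}.$$

*For the next two parts, suppose that $M\le N/2$, that each row has at most $\kappa\ge2$ nonzero entries, that (2) holds, and that $N\ge N_0(\Delta)$.*

*(b) If the entries are integers of absolute value at most $\kappa$, then $\kappa\ge(\log N)^{c(\Delta)}$.*

*(c) If each column also has at most $\kappa$ nonzero entries, then $\chi^2\log\kappa\ge c(\Delta)\log N$. Here $\chi$ is the ratio of the largest to the smallest nonzero singular value of $\Phi$.*

The proof is in Appendix F. Part (b) uses the determinant argument of Lück [22]. Part (c) shows that some ill-conditioning is unavoidable when $\kappa=N^{o(1)}$.

Part (a) and Corollary 1(i), with $\varepsilon=1/4$, give the following characterization.

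**Corollary 2.** *Let $N\to\infty$, with $K\ge N^{\Omega(1)}$ and $144K\log(eN/K)\le M\le N$. The following are equivalent:*

1. *$M=N^{1-o(1)}$.*
2. *There are a binary $M\times N$ matrix $\Phi$ with $N^{1+o(1)}$ ones and a matrix $B$ with $\|B\|\le N^{o(1)}$ such that $\frac12\|x\|\le\|B\Phi x\|\le2\|x\|$ for all $K$-sparse $x$.*

## 6. Conclusions

At subpolynomial compression ratios, a sensor that only adds small groups of samples can attain the Gaussian guarantees for any fixed dictionary. This proves a form of the thesis of [1], that designed sparse matrices can perform like dense ones where random sparse matrices do not. It also supplies a one-bit design with an RIP guarantee after decoding.

The result is asymptotic, and it concerns a new construction rather than the output of the algorithm in [1]. Its benefit is locality at the sensor: the operation count is not lower than that of a fast transform. A gap remains between Theorem 1 and Theorem 2(b). In particular, we do not settle the question of [12, 14] whether polylogarithmic row sparsity permits bounded distortion.

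## Appendix A. Proof of Lemma 1

Let $P_j$ act as $P$ on the $j$th tensor factor and as the identity on the others. These are commuting orthogonal projections. The operator $\Lambda=\sum_jP_j$ has eigenvalues in $\{0,\dots,k\}$, and $H=(-1)^\Lambda$.

**The matrix $S$.** Put $\ell_1=\lfloor k/4\rfloor-2r$ and
$$f(\ell)=(-1)^{\ell_1}\sum_{i=0}^{4r}(-2)^i\binom{\ell-\ell_1}{i},\qquad S=f(\Lambda).$$
By the binomial theorem, $f(\ell)=(-1)^\ell$ for integers in the window $\ell_1\le\ell\le\ell_1+4r$. For $0\le\ell\le k$,
$$|f(\ell)|\le\sum_{i\le4r}\frac{(4k)^i}{i!}\le(ek/r)^{4r}.$$
This also bounds $\|S\|$, and hence every entry of $S$.

The polynomial $f$ is integer-valued, so it is an integer combination of the $\binom\ell i$ with $i\le4r$. Moreover,
$$\binom{\Lambda}{i}=\sum_{|U|=i}\ \prod_{j\in U}P_j .$$
Thus $256^rS$ is an integer matrix. Its entries vanish between indices in $[4]^k$ at Hamming distance greater than $4r$. Each row has at most $\sum_{i\le4r}\binom ki3^i\le(ek/r)^{4r}$ nonzero entries. Since $S$ is symmetric, $\operatorname{wt}(256^rS)\le\omega$.

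**Two covering families.** Let $\beta\in\{1/4,3/4\}$. A uniform $r$-subset of $[k]$ lies in a given set of size at least $\beta k+2r$ with probability at least $p_\beta=(\beta+r/k)^r$.

Draw $\lceil k/p_\beta\rceil$ such subsets independently. The probability that some set of size at least $\beta k+2r$ contains none of them is at most $2^ke^{-k}<1$. Hence there is a family $\mathcal F_\beta$ of at most $2k/p_\beta$ subsets of size $r$, such that every set of size at least $\beta k+2r$ contains a member.

**The matrix $W$.** Let $X=(1,1,1,1)$. Let $Y$ be the $3\times4$ matrix with rows $e_i-e_4$ for $i\le3$. Then $X^\top X\succeq P$ and $Y^\top Y\succeq I-P$.

For each $U\in\mathcal F_{1/4}$, take the tensor product with $X$ in the positions of $U$ and identities elsewhere. For each $U\in\mathcal F_{3/4}$, do the same with $Y$. Stack these matrices to form $W$.

A block coming from $\mathcal F_\beta$ has $\beta^rn$ rows. The total number of rows is therefore at most
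$$4kn(1+r/k)^{-r}\le4kn\,e^{-r^2/(2k)}\le\eta n .$$
Each row has $\ell_1$ norm at most $4^r$. Each column has $\ell_1$ norm at most $2k4^r+2k(4/3)^r3^r\le\omega$.

Let $\Pi$ project onto the eigenspaces of $\Lambda$ outside the window. Consider a joint eigenspace of the $P_j$ in the range of $\Pi$. On it, either at least $k/4+2r$ of the $P_j$ equal $1$, or at least $3k/4+2r$ of them equal $0$. The covering property gives
$$W^\top W\succeq\sum_{U\in\mathcal F_{1/4}}\prod_{j\in U}P_j+\sum_{U\in\mathcal F_{3/4}}\prod_{j\in U}(I-P_j)\succeq\Pi .$$
Since $H-S=(H-S)\Pi$, it follows that
$$\|(H-S)x\|\le(1+\|S\|)\|Wx\|\le\omega\|Wx\|.$$
Define $R$ by $R(Wx)=(H-S)x$ on the range of $W$, and by zero on its orthogonal complement. ∎

## Appendix B. Proof of Lemma 2

We use the following bound [21, Theorem 4.1.1]. For fixed $m_1\times m_2$ matrices $A_i$ and independent standard Gaussian or Rademacher variables $\xi_i$,
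$$\mathbb E\Big\|\sum_i\xi_iA_i\Big\|\le\sqrt{2\log(m_1+m_2)}\;\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}^{1/2}. \tag{4}$$

Put $q=\lceil8/\rho^2\rceil$ and $\alpha=C_1q^4\log^4n$, where $C_1$ is a large absolute constant.

**Step 1: large coordinates carry little energy.** We find sign matrices such that, for every unit $x$, the unit vector $z=q^{-1/2}(HD_1x,\dots,HD_qx)$ satisfies
$$\sum_{i:\ z_i^2>\alpha/n}z_i^2\le 2/q. \tag{5}$$
This is trivial if $\alpha\ge n$, so assume $\alpha<n$.

We use the Maurey–Dudley argument of [20]. Let
$$\mathcal K=\{v:\|v\|\le1,\ \|v\|_1\le\sqrt{n/\alpha}\},\qquad \mu(D)=\sup_{v,v'\in\mathcal K}\langle Hv,DHv'\rangle .$$
For a uniform diagonal sign matrix $D$, this process has subgaussian increments with respect to
$$\|H(v-\bar v)\|_\infty+\|H(v'-\bar v')\|_\infty.$$

The set $H\mathcal K$ lies in the convex hull of $2n$ vectors of $\ell_\infty$ norm $\alpha^{-1/2}$. By sampling and Hoeffding's inequality, each point of the hull is within $C\sqrt{\log n/(\alpha m)}$, in $\ell_\infty$, of an average of $m$ of these vectors. The logarithm of the $\ell_\infty$ covering number of $H\mathcal K$ at radius $\tau\le2\alpha^{-1/2}$ is thus at most
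$$C\min\Big\{\frac{\log^2n}{\alpha\tau^2},\ n\log\frac3\tau\Big\},$$
where the second bound is volumetric. Splitting Dudley's integral at $\tau=1/n$ gives
$$\mathbb E\mu(D)\le C\alpha^{-1/2}\log^2n.$$
We may therefore fix $D_1,\dots,D_q$ with $\sum_{i\ne j}\mu(D_iD_j)\le1$.

Let $v=(v_1,\dots,v_q)$ be a unit vector with at most $n/\alpha$ nonzero coordinates. Each $v_i$ lies in $\mathcal K$. Expanding the square gives $\|\sum_iD_iHv_i\|^2\le2$, and so $\langle v,z\rangle^2\le2/q$. The sum in (5) has at most $n/\alpha$ terms, so (5) follows.

**Step 2: distributing the coordinates.** Take $p$ independent uniformly random partitions of $[qn]$ into $J$ labeled classes of equal size. Let $E$ be the average of their $J\times qn$ incidence matrices.

Each incidence matrix has norm $\sqrt{qn/J}$. Its mean is the matrix $E_0$ with all entries $1/J$. By symmetrization and (4), we may fix the partitions so that
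$$\|E-E_0\|\le C\sqrt{\frac{qn\log(qn)}{Jp}} .$$

Let $Q_jx$ list the numbers $z_i/\sqrt p$ for $i$ in the $j$th class of each of the $p$ partitions. Then $Q^\top Q=I$, and (a) holds with $t=pq$. The vector $(\|Q_jx\|^2)_j$ equals $E\pi$, where $\pi_i=z_i^2$.

Write $\pi=\pi'+\pi''$, where $\pi'$ contains the entries greater than $\alpha/n$. Then $\|\pi'\|_1\le2/q$ and $\|\pi''\|^2\le\alpha/n$. Both $E$ and $E_0$ are column-stochastic, so
$$\sum_j\big|\|Q_jx\|^2-1/J\big|\le 2\|\pi'\|_1+\sqrt J\,\|E-E_0\|\,\|\pi''\|\le\frac4q+C\sqrt{\frac{q\alpha\log(qn)}p}.$$
This is at most $\rho^2$ for $p=\lceil Cq\alpha\log(qn)/\rho^4\rceil$. Inequality (3) follows because $(a-a')^2\le|a^2-a'^2|$ for $a,a'\ge0$. The choices of $q,\alpha,p$ give the stated bound on $t$. ∎

## Appendix C. Proof of Lemma 3

**Removing signs.** Partition $[N]$ into sets of sizes between $u$ and $2u$, and let $I(i)$ be the set containing $i$. Put their indicator vectors into $\Phi$. This uses at most $N/u$ rows.

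For each row $z$ of $Z$, let
$$z'=\sum_i|z_i|\mathbf 1_{I(i)}-z .$$
The rows $z'$ form a nonnegative integer matrix of weight at most $a:=3u^2$. Write $z'=e_{i_1}+\dots+e_{i_h}$, where $h\le a$ and repetitions are allowed.

**Removing multiplicities.** Put $g=au$. Fix a partition of $[N]$ into sets of sizes between $g$ and $2g$. Let $\mathcal P_1,\dots,\mathcal P_a$ be its images under independent uniform permutations. Put the indicators of all their sets into $\Phi$. This uses at most $aN/g=N/u$ rows.

Let $\mathcal P_l(i)$ denote the set of $\mathcal P_l$ containing $i$, and define
$$z''=\sum_{l=1}^h\mathbf 1_{\mathcal P_l(i_l)\setminus\{i_l\}} .$$
Then
$$z=\sum_i|z_i|\mathbf 1_{I(i)}-\sum_{l=1}^h\mathbf 1_{\mathcal P_l(i_l)}+z'' . \tag{6}$$

Call $z$ bad if two of the sets defining $z''$ intersect. These sets are independent, and any given pair intersects with probability at most $4g^2/(N-1)$. We may therefore fix the partitions so that at most $4a^2g^2=324u^{10}$ rows are bad.

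For a good row, put the zero-one vector $z''$ into $\Phi$. For a bad row, put in the at most $u$ coordinate vectors of its support. The bad rows contribute at most $324u^{11}\le N/u$ rows. Formula (6) for good rows, and the coordinate expansion for bad rows, give $Z=B_2\Phi$.

**Weights.** Each row of $\Phi$ has at most $2ag$ ones. A given coordinate shares a set of some $\mathcal P_l$ with at most $2ag$ coordinates, each of which occurs in at most $a$ rows $z'$. Each column of $\Phi$ thus has at most $1+a+2a^2g+u\le Cu^7$ ones.

The rows of $B_2$ have $\ell_1$ norm at most $u+a+1$, and its columns have $\ell_1$ norm at most $2ag$.All these bounds are at most $Cu^7$. ∎

## Appendix D. Proof of Lemma 4

We use the comparison inequalities of Slepian and Gordon [2]. Suppose that two centered Gaussian processes satisfy
$$\mathbb EX_{x,\theta}X_{x',\theta'}\ge\mathbb EY_{x,\theta}Y_{x',\theta'},$$
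with equality whenever $x=x'$. Then
$$\mathbb E\inf_x\sup_\theta X_{x,\theta}\ge\mathbb E\inf_x\sup_\theta Y_{x,\theta},\qquad 
\mathbb E\sup_{x,\theta}X_{x,\theta}\le\mathbb E\sup_{x,\theta}Y_{x,\theta}. \tag{7}$$
These hold for finite index sets, and extend by continuity to the processes below.

Let $x$ range over $T$, and let $\theta$ range over the unit vectors in the range of $\Theta$. Write $x_j=Q_jx$ and $\theta_j=Q_j\theta$. With independent standard Gaussian scalars $\xi_j$ and vectors $g_j,h_j$, define
$$X_{x,\theta}=\sum_j\big(\langle\theta_j,\Gamma_jx_j\rangle+\xi_j\|\theta_j\|\|x_j\|\big),$$
$$Y_{x,\theta}=\sum_j\big(\|x_j\|\langle h_j,\theta_j\rangle+\|\theta_j\|\langle g_j,x_j\rangle\big).$$
The covariance of $X$ minus that of $Y$ is
$$\sum_j\big(\|x_j\|\|x_j'\|-\langle x_j,x_j'\rangle\big)\big(\|\theta_j\|\|\theta_j'\|-\langle\theta_j,\theta_j'\rangle\big).$$
This is nonnegative and vanishes when $x=x'$, so (7) applies.

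Since $\sum_j\|\theta_j\|\|x_j\|\le1$,
$$\mathbb E\sup_{x,\theta}\big|X_{x,\theta}-\langle Q\theta,\Gamma Qx\rangle\big|\le\mathbb E\max_j|\xi_j|\le C\sqrt{\log n}. \tag{8}$$

Put $g=\sum_jQ_j^\top g_j$ and $h=\sum_jQ_j^\top h_j$. These are standard Gaussian vectors in $\mathbb R^n$. Let $F_g$ be the $J\times n$ matrix with rows $g_j^\top Q_j$, and define $F_h$ likewise. By (3) and Cauchy–Schwarz,
$$\Big|Y_{x,\theta}-\frac{\langle h,\theta\rangle+\langle g,x\rangle}{\sqrt J}\Big|\le\rho\big(\|F_h\|+\|F_g\|\big). \tag{9}$$

Every row of $Q$ has norm $t^{-1/2}$, so $\|Q_j\|_F^2=n/J$. Hence
$$\mathbb EF_g^\top F_g=I,\qquad \mathbb EF_gF_g^\top=(n/J)I.$$
By (4), the right side of (9) has expectation at most $C\rho\sqrt{n\log n/J}$.

We also have $\sqrt m-1\le\mathbb E\sup_\theta\langle h,\theta\rangle\le\sqrt m$. Write $F=\sqrt J\,\Theta^\top Q^\top\Gamma Q$ and $\tau=C\sqrt{\log n}\,(\rho\sqrt n+\sqrt J)$. Combining (7)–(9) gives
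$$\mathbb E\inf_{x\in T}\|Fx\|\ge\sqrt m-w(T)-\tau,\qquad 
\mathbb E\sup_{x\in T}\|Fx\|\le\sqrt m+w(T)+\tau .$$

The infimum and the supremum are $\sqrt J$-Lipschitz functions of the Gaussian entries of $\Gamma$. Each passes its mean by $2\sqrt{J\log n}$ in the unfavorable direction with probability at most $n^{-2}$. ∎

## Appendix E. Proofs of Theorem 1 and Corollary 1

**Parameters.** We have $\lambda\ge\log(2\log N)$. For small $c_0$, the hypothesis therefore implies that $N$ is large and that $\delta^2M/\log n\ge1$. So $J$ is well defined, and it divides $n$.

Each of $1/\rho$, $n/J$, $t$, $b$ and $1/\eta$ is at most $e^{C\lambda}$. Also $\log(4k/\eta)\asymp\lambda$, which gives $r\asymp\sqrt{\lambda\log N}$. For small $c_0$, it follows that $r\le k/10$ and
$$\log\omega\le C\sqrt{\lambda\log N}\,\log\frac{\log N}\lambda . \tag{10}$$

**The sensor.** The integer matrices $256^r\sqrt t\,\widetilde Q$, $b\widehat\Gamma$ and $V$ have weights at most $t\omega$, $b^3$ and $q\omega$, respectively. Thus $Z$ is an integer matrix of weight at most
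$$u:=\big\lceil t^2\omega^2b^3+q\omega+3N/(\delta M)\big\rceil .$$
The bound (10) also holds for $\log u$, with a larger constant. For small $c_0$, this gives $N\ge324u^{12}$.

The matrix $V$ has at most $\delta M$ rows, so $Z$ has at most $(1-\delta)M$ rows. Lemma 3 yields $Z=B_2\Phi$, where $\Phi$ has at most $M$ rows and both factors have weight at most $Cu^7$.

**The decoder.** Lemma 1 gives
$$\|(Q-\widetilde Q)x\|^2=\frac1q\sum_i\|RWD_ix\|^2\le\omega^2\|Vx\|^2 .$$
Hence $Q=\widetilde Q+R'V$ for some $R'$ with $\|R'\|\le\omega$.

Let the columns of $\Theta$ be an orthonormal basis of
$$\{\theta\in\mathbb R^n:\ \operatorname{supp}\theta\subset[M_1],\ V\theta=0\}.$$
This space does not depend on $\Gamma$. Its dimension $m$ satisfies $(1-4\delta)M\le m\le M$. Since $Q\Theta=\widetilde Q\Theta$, every $x\in\mathbb R^N$ satisfies
$$\Theta^\top Q^\top\widehat\Gamma Qx=\Theta^\top\big(\widetilde Q^\top\widehat\Gamma\widetilde Qx\big)+\Theta^\top Q^\top\widehat\Gamma R'\,(Vx).$$
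The first term uses only the first $M_1$ coordinates of the vector in parentheses. Both terms are therefore linear functions of $Zx$, and
$$\sqrt{J/M}\;\Theta^\top Q^\top\widehat\Gamma Qx=B_1Zx,\qquad\|B_1\|\le1+b^2\omega . \tag{11}$$
Take $B=B_1B_2$, padded with zeros to size $M\times M$. Property (P1) holds for a suitable $C_0$.

**The Gaussian bounds.** Since $b\ge n/J\ge\delta^{-2}\log n$, clipping changes some entry with probability at most $2Jb^2e^{-b^2/2}\le n^{-2}$. Otherwise $\|\Gamma-\widehat\Gamma\|\le1$.

Our choices ensure that
$$\rho\sqrt{n\log n}=\delta\sqrt M,\qquad\sqrt{J\log n}\le\delta\sqrt M .$$
By Lemma 4 and (11), with probability at least $1-3n^{-2}\ge1-1/N$,
$$\big|\,\|B\Phi x\|-1\big|\le w(T)/\sqrt M+C\delta\qquad\text{for all }x\in T.$$
The constant here does not depend on the ratio $\delta/\varepsilon$. Choose that ratio so that $C\delta\le\varepsilon$, and then choose $c_0$ and $C_0$. This proves (P2). ∎

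**Proof of Corollary 1.** For (i), let $T$ consist of the unit vectors $\Psi s$ with $s$ being $K$-sparse. This set lies in a union of $\binom LK$ subspaces of dimension at most $K$. Gaussian concentration gives
$$w(T)\le\sqrt K+\sqrt{2\log\tbinom LK}\le3\sqrt{K\log(eL/K)},$$
and (P2) applies.

For (ii), we follow the descent-cone argument of [3]. If $e\neq0$, applying (P2) to the single point $e/\|e\|$ gives $\|B\Phi e\|\le(1+\varepsilon)\|e\|$. Thus $x_0$ is feasible, and $\widehat x-x_0$ lies in the descent cone. Applying (P2) to $T$ gives
$$\gamma\|\widehat x-x_0\|\le\|B\Phi(\widehat x-x_0)\|\le2\zeta .$$
The same lower bound shows that $\ker\Phi$ contains no nonzero descent direction, which proves the noiseless statement.

For (iii), take $K=\lfloor cM/\log(eN/M)\rfloor$ and $T=\{x\in S^{N-1}:\|x\|_1\le\sqrt K\}$. The claim is trivial if $K=0$. Otherwise, splitting a vector into blocks of $K$ entries in decreasing order of magnitude shows that $T$ lies in twice the convex hull of the $K$-sparse unit vectors. Hence
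$$w(T)\le6\sqrt{K\log(eN/K)}\le\sqrt M/2$$
for small $c$. By (P2), the kernel avoids $T$. ∎

## Appendix F. Proof of Theorem 2

**(a)** Put $F=B\Phi$. Let $a_i^\top$ be the rows of $\Phi$ and $b_i$ the columns of $B$. Splitting $a_i$ into blocks of $K$ entries in decreasing order of magnitude gives
$$\|Fa_i\|\le2\big(\|a_i\|+\|a_i\|_1/\sqrt K\big).$$
Every column of $F$ has norm at least $1/2$, so
$$\frac N4\le\|F\|_F^2=\sum_{i=1}^M\langle b_i,Fa_i\rangle\le2\|B\|\Big(\sqrt{MdN}+\frac{dN}{\sqrt K}\Big).$$
No column of $\Phi$ vanishes, so $d\ge1$. The claim follows.

**A common estimate for (b) and (c).** Delete the columns with more than $2\kappa$ nonzero entries and call the result $Z$. At most $N/4$ columns are deleted, so $\dim\ker Z\ge N/4$. In case (c), $Z=\Phi$.

Put $\delta=1/(32\Delta^2)$. Suppose that $\|Z\|\le a$ and that at most $\delta N$ singular values of $Z$ lie in $(0,\tau)$, where $0<\tau\le a$. Let $\Pi$ project onto $\ker Z$, and put
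$$\ell=\lceil(a/\tau)^2\log(1/\delta)\rceil,\qquad F=(I-Z^\top Z/a^2)^\ell .$$
Then
$$\|F-\Pi\|_F^2\le\delta N+\delta^2N\le8\delta\|\Pi\|_F^2.$$
Hence some nonzero column $x=\Pi e_i$ satisfies $\|x-Fe_i\|\le\|x\|/(2\Delta)$.

The vector $Fe_i$ has at most $(2\kappa)^{2\ell}$ nonzero entries. Estimating $x$ on and off that support, and using (2), we obtain
$$\frac{\sqrt N}{\Delta}\|x\|\le\|x\|_1\le\Big((2\kappa)^\ell+\frac{\sqrt N}{2\Delta}\Big)\|x\| .$$
For $N\ge N_0(\Delta)$, this implies
$$(a/\tau)^2\log\kappa\ge c(\Delta)\log N. \tag{12}$$

**(b)** Take $a=2\kappa^2$ and $\tau=a^{-1/\delta}$. The product of the nonzero eigenvalues of $Z^\top Z$ is, up to sign, a nonzero coefficient of its characteristic polynomial. It is therefore an integer that is at least $1$.

If $h$ singular values lie in $(0,\tau)$, then $\tau^ha^N\ge1$, so $h\le\delta N$. Now (12) gives $\kappa^{C(\Delta)}\ge\log N$.

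**(c)** In (12), take $a$ and $\tau$ to be the largest and smallest nonzero singular values. ∎
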